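# Step-size control without function values: deterministic rules fail on $C^1$ functions, a random rule converges on semismooth ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the subgradient method for coercive 1-Lipschitz functions, with positive step-sizes computed from past iterates and without trial points. The question is whether a suitable step-size rule makes the usual Sard-type condition on stationary values unnecessary. Every deterministic rule which uses only gradients is shown to fail on some $C^1$ function of three variables. If the rule also uses function values, it fails on a function which is $C^1$ outside at most one point. In contrast, an explicit random rule, which uses no function values, approaches the stationary set almost surely for every semismooth function of this class in any dimension.

**Keywords:** step-size control, subgradient method, convergence conditions, Sard property, semismooth functions

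## Introduction

Nurminski [1] derives convergence of non-monotone algorithms from five conditions **B1–B5**. Four of them describe the sequence of iterates. The remaining one, **B4**, concerns the problem: the values of a Lyapunov function $W$ on the target set $X_\star$ must have a dense complement. The same paper proposes envelope step-size control (ESC), which adapts the step-size to the observed subgradients and, unlike Armijo's rule, never evaluates the objective.

In the applications in [1], $W$ is the distance to $X_\star$ and **B4** is trivial. For a nonconvex objective $f$ one takes $W=f$, and **B4** becomes the Sard-type assumption common in the theory of subgradient methods [2, 3, 4]. It can fail for $C^1$ functions [5], yet Armijo's method does not need it on such functions. This suggests a question: *can ESC, or any other step-size control, do the work of* **B4**?

Known counterexamples concern restricted step-sizes or finite horizons.

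- Daniilidis and Drusvyatskiy [6] defeat all nonsummable, square-summable step-sizes. Their function is not path-differentiable, that is, it violates the chain rule along curves.
- The closest work is that of Ríos-Zertuche [7]. For a path-differentiable function and a specially chosen sequence of step-sizes, his iterates repeatedly climb a Whitney arc of stationary points and come down through nonstationary ones.
- Varner and Patel [8] make several particular methods which avoid function values diverge.
- Jordan et al. [9] show that deterministic algorithms without function values have no finite complexity bound on Lipschitz functions. Their hard function depends on the number of iterations.

These results leave open whether some adaptive rule converges on every fixed function. We show that each deterministic rule based on gradients fails on a $C^1$ function in $\mathbb R^3$ (Theorem 1). With function values it still fails on a path-differentiable function (Theorem 2). The proof borrows the loop from [7], and the idea of changing the function between the iterates from resisting-oracle arguments such as [9]. Its new part is a way to drive an arbitrary rule around this loop.

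We then show that randomizing the length of the step removes the need for **B4** on all semismooth coercive 1-Lipschitz functions, without function values (Theorem 3).

## 1 Notations and preliminaries

Let $E$ be a finite-dimensional Euclidean space with inner product $xy$. Denote by $\mathcal L(E)$ the class of 1-Lipschitz functions with $f(x)\to\infty$ as $\|x\|\to\infty$. Let $\partial f$ be the Clarke subdifferential. A point $x$ is stationary if $0\in\partial f(x)$. We study the process

$$x^{k+1}=x^k-\lambda_kg^k,\qquad g^k\in\partial f(x^k),\quad k=0,1,\dots \tag{1}$$

**Definition 1** *A gradient rule gives each $\lambda_k>0$ as an arbitrary function of $x^0,g^0,\dots,x^k,g^k$. A value rule may also use $f(x^0),\dots,f(x^k)$. A rule succeeds on $f$ if $\{x^k\}$ is bounded and all its limit points are stationary. Otherwise it fails.*

Gradient rules include all prescribed sequences, ESC, AdaGrad-norm, and Barzilai–Borwein steps safeguarded to be positive. Line searches, which query trial points, are outside this definition.

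**Definition 2** *A function $f$ is semismooth if for every $\bar x$*

$$\sup_{g\in\partial f(x)}|f(x)-f(\bar x)-g(x-\bar x)|=o(\|x-\bar x\|)\quad\text{as }x\to\bar x. \tag{2}$$

This is Norkin's generalized differentiability [10]. It holds for $C^1$ functions, convex functions, locally Lipschitz semialgebraic functions [11], and their sums and differences.

The following standard fact shows that **B4** is needed only to make the values converge.

**Lemma 1** *Let $f\in\mathcal L(E)$ be semismooth. If $\|x^{k+1}-x^k\|\to0$, $\sum\lambda_k=\infty$ and $\{f(x^k)\}$ converges, then all limit points of (1) are stationary.*

**Proof.** Let $\bar x$ be a nonstationary limit point, so that $f(x^k)\to f(\bar x)$. There are a unit vector $v$ and $\mu,r>0$ such that, for $\|x-\bar x\|\le r$ and $g\in\partial f(x)$,

$$gv\ge\mu,\qquad |f(x)-f(\bar x)-g(x-\bar x)|\le\mu r/4 .$$

Let $k\to\infty$ along a subsequence with $x^k\to\bar x$. By the first inequality there is a first $m>k$ with $\|x^m-\bar x\|>r$, and $\mu\sum_{i=k}^{m-1}\lambda_i\le r+o(1)$. By the second,

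$$r^2<\|x^k-\bar x\|^2+\sum_{i=k}^{m-1}\lambda_i\big(\lambda_i\|g^i\|^2-2g^i(x^i-\bar x)\big)\le r^2/2+o(1),$$

which is impossible. ■

Throughout, $\omega:[0,\infty)\to[0,1]$ is a smooth function equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$, with $|\omega'|\le2$. The letter $C$ denotes absolute constants.

## 2 General non-convergence theory

**Theorem 1** *For every gradient rule and every $x^0\in\mathbb R^3$ there is a $C^1$ function $f\in\mathcal L(\mathbb R^3)$ on which the rule fails.*

**Theorem 2** *For every value rule and every $x^0\in\mathbb R^3$ there is $f\in\mathcal L(\mathbb R^3)$ on which the rule fails and which is $C^1$ outside at most one point. This point is not an iterate.*

The function in Theorem 2 is path-differentiable, because a Lipschitz curve has zero velocity at almost every time it spends at a given point.

In both theorems $f$ coincides with a coercive convex function outside a compact set, so $x\nabla f(x)\to\infty$ as $\|x\|\to\infty$. Bounded step-sizes therefore give bounded iterates. For such rules, ESC among them, failure means a nonstationary limit point.

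### 2.1 Background function

We need a variant of Whitney's example [5] with a known stationary set and a slope leading away from it. Points of the plane are written $z=(s,t)$.

**Lemma 2** *There is a Lipschitz $C^1$ function $h$ on $\mathbb R^2$, equal to a coercive convex function outside a compact set, such that:*

*(a) its stationary set $Z$ is compact, connected and nowhere dense;*

*(b) $Z$ contains $[6,7]\times\{5\}$ and does not meet $[6,7]\times(-\infty,5)$;*

*(c) on $[6,7]\times[4,5)$ the gradient of $h$ is a positive multiple of $(0,1)$.*

**Proof.** We first create a stationary continuum by repeated corrugation, in the manner of Nash and Kuiper [12]. Let $A\in(2,3)$ be the first positive zero of the Bessel function $J_0$, and put

$$Q(\tau,\sigma)=\int_0^\tau\cos(\sigma-A\sin r)\,dr .$$

Both $Q$ and $\partial_\sigma Q$ vanish for $\tau\in2\pi\mathbb Z$ and are 1-Lipschitz in $\tau$. Hence both are bounded in modulus by $\operatorname{dist}(\tau,2\pi\mathbb Z)\le\pi$.

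Let $q=0.96$ and $u_0=t$. Let $\Gamma_0$ be the segment from $(0,0)$ to $(5,5)$, and $K_{-1}$ its closed $1/2$-neighborhood. Suppose that:

- $u_j$ is smooth and has no stationary points;
- $\Gamma_j\subset\operatorname{int}K_{j-1}$ is a smooth arc from $(0,0)$ to $(5,5)$, along which $u_j$ grows from 0 to 5 with positive derivative;
- $\|\nabla u_j\|<2q^j$ on $\Gamma_j$.

If $d$ is the signed distance to a slight prolongation of $\Gamma_j$, then $(u_j,d)$ are coordinates near $\Gamma_j$. Inside this chart choose a compact connected neighborhood $K_j\subset K_{j-1}$ of $\Gamma_j$, of area less than $2^{-j}$, on which $\|\nabla u_j\|<2q^j$. Let $0\le\eta\le1$ be smooth, supported in $K_j$ and equal to 1 near $\Gamma_j$. Take $M$ so large that $\eta=1$ near the set $\{0\le u_j\le5,\ |d|\le A/M\}$. For $N\in2\pi\mathbb N$ define

$$u_{j+1}=u_j-\frac{\eta}{20N}\,Q(Nu_j,Md),\qquad \Gamma_{j+1}=\{Md=A\sin Nu_j,\ 0\le u_j\le5\}.$$

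As $N\to\infty$ we have, uniformly on $K_j$,

$$\nabla u_{j+1}=\Big(1-\frac\eta{20}\cos(Md-A\sin Nu_j)\Big)\nabla u_j+O(1/N).$$

The cosine equals 1 on $\Gamma_{j+1}$. So for large $N$ the function $u_{j+1}$ has no stationary points, $\|\nabla u_{j+1}-\nabla u_j\|\le q^j$, and $\|\nabla u_{j+1}\|<2q^{j+1}$ on $\Gamma_{j+1}$. The endpoints of the arc and the values there are unchanged. Along $\Gamma_{j+1}$ we have $du_{j+1}/du_j\ge1-(1+\pi A)/20>0$. This completes the induction.

The functions $u_j$ converge in $C^1$ to a function $u$, equal to $t$ outside $K_0$. The set $K=\bigcap K_j$ is compact and connected, has zero area, and contains $(0,0)$ and $(5,5)$. On $K$ we have $\nabla u=0$. Near any other point $u$ coincides with some $u_j$, so $\nabla u\ne0$ there.

For each integer $i$ the bound on $Q$ gives $|u_{j+1}-u_j|\le|u_j-i|/20$. Thus every $u_j-i$ has the sign of $t-i$. In particular, $4<u<6$ implies $4<t<6$, and outside $K$ the equations $u=i$ and $t=i$ are equivalent.

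Now choose smooth functions of one variable as follows:

- $\alpha$ is convex, $\alpha'$ vanishes only at 0, and $\alpha'(\tau)=\operatorname{sign}\tau$ for $|\tau|\ge1$;
- $\psi\ge0$ is convex and Lipschitz, and vanishes exactly on $[-4,4]$;
- $0\le\chi\le1$ is supported in $(2,8)$ and equals 1 exactly on $[3,7]$;
- $\beta$ is supported in $(4,6)$, with $\beta(5)=0$, $\beta'(5)=1$, and $\beta'<1$ elsewhere.

Put

$$h=\alpha(u)+\psi(s-t)-\chi(s)\beta(u).$$

On the strip $|s-t|<1$, which contains $K_0$, we have $h=(\alpha-\beta)(u)$. The stationary points there are those of $K$ and those with $t\in\{0,5\}$.

Outside $K_0$ we have $u=t$. If $|s-t|>4$, then $\partial_sh=\psi'(s-t)\ne0$. Otherwise $\nabla h=(-\chi'(s)\beta(t),\ \alpha'(t)-\chi(s)\beta'(t))$. Consequently

$$Z=K\cup([-4,4]\times\{0\})\cup([3,7]\times\{5\}).$$

Since $s\le5.5$ on $K$, properties (a)–(c) follow. ■

### 2.2 Local disturbances of the gradient

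We shall change gradients at individual points. These changes must not create stationary points, to which a rule might later converge.

**Lemma 3** *Let $F$ be $C^1$ near $p\in\mathbb R^3$, let $g_0=\nabla F(p)\neq0$, and let $g\ne0$. Then $F$ can be changed in an arbitrarily small ball around $p$ into a $C^1$ function $\tilde F$ without stationary points in this ball, such that*

$$\tilde F(p)=F(p),\qquad\nabla\tilde F(p)=g,\qquad\|\nabla\tilde F-\nabla F\|\le C\|g-g_0\|.$$

**Proof.** Take $p=0$ and a small $r>0$. The function

$$\omega(\|x\|/r)\,(g-g_0)x \tag{3}$$

has gradient of norm at most $5\|g-g_0\|$. If $\|g_0\|>5\|g-g_0\|$, it suffices to add (3) to $F$.

Otherwise $\|g_0\|,\|g\|\le6\|g-g_0\|$. Put $\mu=\|g\|/\|g_0\|$ and choose a skew-symmetric $S$ with $\|S\|\le\pi$ and $e^Sg=\mu g_0$. Define

$$T(x)=e^{\omega(\|x\|/r)S}x,\qquad R(x)=\varphi(\|x\|)\,x/\|x\|.$$

Here $\varphi$ is smooth, $0<\varphi'\le\max(\mu,2)$, $\varphi(\tau)=\mu\tau$ near 0, and $\varphi(\tau)=\tau$ for $\tau\ge r$. Both maps are diffeomorphisms equal to the identity outside the ball of radius $2r$. Their derivatives satisfy $\|DT\|\le1+4\pi$ and $\|DR\|\le\max(\mu,2)$.

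The function $\tilde F=F\circ T\circ R$ has gradient $\mu e^{-S}g_0=g$ at 0. For small $r$ we have $0<\|\nabla F\|\le2\|g_0\|$ in the ball, and hence $0<\|\nabla\tilde F\|\le C\|g-g_0\|$ there. ■

### 2.3 Directed processes

Write $x=(z,y)\in\mathbb R^2\times\mathbb R$. Near $Z$ we report small gradients whose $y$-component is much larger than their $z$-component. A long step then sends $y$ to a region of large gradients. Short steps move $z$ slowly in a direction of our choice, so it can be carried to the slope of Lemma 2(c). A rule which refuses to move stops at a nonstationary point.

**Proof of Theorems 1 and 2.** Multiply $h$ by a small $\kappa>0$ and put $V(y)=\kappa\sqrt{1+y^2}$, so that $f_0=h(z)+V(y)$ satisfies $\|\nabla f_0\|\le1/2$. Fix $c>0$ such that $V'(1)\ge c$ and $\|\nabla h\|\ge c$ on $[6,7]\times(-\infty,4]$.

We supply values and gradients to the rule one iterate at a time, and then exhibit a function consistent with all these answers.

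*Models.* A model is a $C^1$ function $F$ with the following properties.

**M1** Outside finitely many closed balls contained in the slab $|y|<1$, we have $F=\tilde h(z)+V(y)$. Here $\tilde h=h\circ\Phi$, and $\Phi$ is a finite composition of diffeomorphisms of the plane, each supported in a closed disc.

**M2** The balls contain no stationary points of $F$, and their projections to the plane do not meet $\tilde Z=\Phi^{-1}(Z)$.

**M3** The diameters of all these balls and discs add up to less than 1.

The stationary set of a model is $\tilde Z\times\{0\}$, and $\tilde Z$ is compact, connected and nowhere dense. New balls and discs are always taken small enough to preserve **M3**.

We start from $F=f_0$ and proceed in stages $j=0,1,\dots$ with $\delta=2^{-j}\delta_0$, where $\delta_0$ is a small absolute constant. At the beginning of each stage the model agrees with all previous answers, and no previous $z^i$ lies in $\tilde Z$.

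*Preparation of a stage.* Choose a connected open neighborhood $U$ of $\tilde Z$, within distance 1 of it, on which $\|\nabla\tilde h\|<\delta$. Take it so small that it avoids the previous $z^i$ and the projections of the balls.

By **M3** there is a nondegenerate closed interval $I\subset[6,7]$ such that $I\times\mathbb R$ avoids all discs and all projections of balls. By Lemma 2(b) we can choose $t_*\in(4,5)$ so that the interior of

$$H=I\times(-\infty,t_*]$$

meets $U$. The set $H$ is closed and disjoint from $\tilde Z$.

Whenever a new iterate has $z^k\in\tilde Z$, we move $\tilde Z$ before answering. Namely, we compose $\tilde h$ with $z\mapsto z+\eta(z)v$. Here $\eta$ is smooth, $\eta(z^k)=1$, and $\eta$ is supported in a disc in $U\setminus H$ containing no earlier $z^i$. Since $\tilde Z$ is nowhere dense, $v$ can be arbitrarily small with $z^k+v\notin\tilde Z$. Take it so small that the map is a diffeomorphism and $\nabla\tilde h$ changes by less than $2^{-k}\delta$.

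After such a move $z^k\notin\tilde Z$, and earlier answers are unaffected. Throughout the stage we have $\tilde Z\subset U\setminus H$ and $\|\nabla\tilde h\|\le3\delta$ on $U$.

The reported value is always that of the current model. Gradients are reported in three phases.

*Phase 1.* Report $\nabla F(x^k)$ as long as $z^k\notin U$.

*Phase 2.* This phase begins when $z^k\in U$, and lasts as long as $z^k\notin H$ and $|y^k|<1$. Join its first point $v_0$ to a point $v_n\in\operatorname{int}H$ by a polygonal line $v_0v_1\dots v_n$ in $U$. Choose $\rho\le1$ so that the closed $\rho$-neighborhood of the line lies in $U$, and that of $v_n$ lies in $H$. Put $\epsilon=\rho\delta/4$ and report

$$g^k=\big(\epsilon e,\ V'(y^k)+2\nu\delta\big), \tag{4}$$

with a sign $\nu$ and a unit vector $e\in\mathbb R^2$ chosen as follows.

The sign starts at $+1$. It is reversed whenever the last component of (4) would otherwise be less than $\delta$ in modulus. That component is therefore always at least $\delta$ in modulus. If $|y^{k+1}|<1$, then $\lambda_k\delta<2$, and so

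$$\|z^{k+1}-z^k\|<\rho/2. \tag{5}$$

The vector $e$ is constant on each of $n$ successive legs. Leg $i$ starts within $\rho$ of $v_{i-1}$ and ends as soon as $\|z^k-v_i\|\le\rho$. At its start choose a point $w$ within $\rho/2$ of $v_i$ such that the ray from the current point through $w$ contains no earlier $z^l$. Let $-e$ be the direction of this ray.

By (5), the iterates cannot pass $w$ while they remain in the slab. Thus all points answered by (4) have distinct projections lying in $U\setminus H$. At each of them $g^k$ and $\nabla F(x^k)$ are nonzero and differ by at most $6\delta$.

*Phase 3.* Suppose that Phase 2 ends. By Lemma 3, change the model in disjoint small balls so that it has the gradients (4) at the finitely many points of that phase. Take these balls in the slab, with projections in $U\setminus(H\cup\tilde Z)$. The result is a model which agrees with all answers.

From now on report $\nabla F(x^k)$ again. If Phase 2 ended with $|y^k|\ge1$, this answer has norm at least $c$, and the stage is over. Otherwise $z^k\in H$, and $F=f_0$ near $H\times\mathbb R$. By Lemma 2(c), each step from a point with $t^k>4$ keeps $s$ and decreases $t$, so the projections stay in $H$. The stage ends with the first answer at a point with $t^k\le4$. This answer also has norm at least $c$.

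A stage changes the gradient of the model by at most $C\delta$, and all changes occur in a fixed bounded set. For small $\delta_0$, every function obtained below therefore belongs to $\mathcal L(\mathbb R^3)$ and equals $f_0$ outside a compact set. There are three cases.

*Case 1: every stage ends.* The models converge in $C^1$ to a function $f$ which agrees with all answers. Infinitely many iterates have $\|\nabla f(x^k)\|\ge c$, so the rule fails on $f$.

*Case 2: some Phase 1 or Phase 3 never ends.* Let $f$ be the current model. It agrees with all answers. Eventually $z^k$ stays in $\mathbb R^2\setminus U$ or in $H$. Both sets are closed and disjoint from $\tilde Z$, so the rule fails on $f$.

*Case 3: some Phase 2 never ends.* Then one of its legs never ends. Its projections move monotonically along a bounded segment by steps $\epsilon\lambda_k$. Hence $\sum\lambda_k<\infty$ and $x^k\to\bar x=(\bar z,\bar y)$ with $\bar z\in U$. By the choice of the ray, $\bar x$ is not an iterate. The models converge in $C^1$ to a function $F$, which agrees with all answers except the gradients (4) of this phase.

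Reversals of $\nu$ require alternately $V'(y^k)<-\delta$ and $V'(y^k)>\delta$, so there are finitely many of them. Thus, for $k\ge k_1$ with $k_1$ large, the sequence $y^k$ is strictly monotone and $g^k=\nabla G(x^k)$, where

$$G(z,y)=\epsilon\,ez+V(y)+2\nu\delta y+\text{const},\qquad G(\bar x)=F(\bar x).$$

Near $\bar x$ we have $\|\nabla F-\nabla G\|\le6\delta$. For a gradient rule put $\tilde G=G$.

For a value rule we must also reproduce the numbers $r_k=F(x^k)-G(x^k)$, which tend to zero. Since $\epsilon\le\delta$, for $k\ge k_1$ we have

$$\|z^{k+1}-z^k\|\le|y^{k+1}-y^k|,\qquad |r_{k+1}-r_k|\le9\delta\,|y^{k+1}-y^k|.$$

Piecewise cubic interpolation, extended by constants, gives a $14\delta$-Lipschitz function $\Psi$ on $\mathbb R$ which is $C^1$ outside $\bar y$ and satisfies

$$\Psi(y^k)=r_k,\qquad\Psi'(y^k)=0,\qquad\Psi(\bar y)=0 .$$

With $\gamma=\epsilon/(56\delta)<1$ put

$$\tilde G=G+\Psi(y)\,\omega\big(\gamma\|z-\bar z\|/|y-\bar y|\big),$$

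where the last term is zero for $y=\bar y$. This term is continuous, and it is $C^1$ outside $\bar x$. Its gradient has norm at most $C\delta$, and its $z$-gradient has norm at most $28\delta\gamma=\epsilon/2$. The factor $\omega$ equals 1 near each $x^k$ with $k\ge k_1$. So $\tilde G$ has the reported values and gradients at these points.

For either kind of rule, the derivative of $\tilde G$ in the direction $(e,0)$ is at least $\epsilon/2$ outside $\bar x$. Therefore $0\notin\partial\tilde G(\bar x)$. Consider

$$F+\omega(\|x-\bar x\|/r)\,(\tilde G-F),$$

with $r$ so small that the ball of radius $2r$ around $\bar x$ lies over $U$ and contains no $x^k$ with $k<k_1$. This changes the gradient of $F$ by at most $C\delta$. For a value rule it preserves all reported values.

The new function has the reported gradients at all but finitely many iterates. Correct these by terms of the form (3), centered at the iterates, with disjoint supports which avoid $\bar x$ and the other iterates. On the resulting function $f$ the rule generates $\{x^k\}$, which converges to the nonstationary point $\bar x$. For a gradient rule $f$ is $C^1$. For a value rule it is $C^1$ outside $\bar x$. ■

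## 3 Randomized step-size control

The proof above relies on knowing where the next gradient will be requested. We now make that place random. Let $\xi_0,\xi_1,\dots$ be exponential random variables with mean 1. Put $a_0=1/2$ and

$$\lambda_k=a_k^2\,\xi_k,\qquad a_{k+1}=\min\Big\{\tfrac12,\ a_k+a_k^2\big(g^kg^{k+1}-a_k\big)\Big\}. \tag{6}$$

Subgradients may be selected in any non-anticipating way. That is, $x^k,g^k,a_k$ and $\xi_0,\dots,\xi_{k-1}$ are measurable with respect to a filtration $\mathcal F_k$, and $\xi_k$ is independent of $\mathcal F_k$.

Control of step-sizes by products of successive gradients goes back to Kesten [13] and to Mirzoakhmedov and Uryasev [14]. Zhang and Cutkosky [15] used exponential scaling of a step to obtain an unbiased estimate of the change in $f$. In (6) this lets $f(x^k)+a_k$ act like the reference value of a non-monotone line search [16], although $f$ is never computed.

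### 3.1 Convergence

**Theorem 3** *For every semismooth $f\in\mathcal L(E)$ and every $x^0$, the process (1), (6) almost surely has the following properties: $\{x^k\}$ is bounded, $\{f(x^k)\}$ converges, and all limit points of $\{x^k\}$ are stationary.*

**Proof.** Since $\|g^k\|\le1$,

$$|a_{k+1}-a_k|\le\tfrac32a_k^2\le\tfrac34a_k, \tag{7}$$

so all $a_k$ are positive.

Given $\mathcal F_k$, put $\varphi(r)=f(x^k-rg^k)$ and $J(r)=\{-gg^k:g\in\partial f(x^k-rg^k)\}$. If $\varphi'(r_0)$ exists, it belongs to $J(r_0)$. Moreover, by (2), the sets $J(r)$ shrink to $\varphi'(r_0)$ as $r\to r_0$, $r\ne r_0$. For each $m$, the points of differentiability with $\operatorname{diam}J>1/m$ are therefore isolated from one another, and so they form a countable set. Hence $J(r)=\{\varphi'(r)\}$ for almost all $r$, and $\varphi'(\lambda_k)=-g^kg^{k+1}$ almost surely.

For $b>0$ and an exponential variable $\xi$ with mean 1, integration by parts gives $\mathbf E\varphi(b\xi)-\varphi(0)=b\,\mathbf E\varphi'(b\xi)$. Consequently both

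$$D_k=f(x^{k+1})-f(x^k)+a_k^2\,g^kg^{k+1}\quad\text{and}\quad D_k'=\lambda_k-a_k^2$$

are martingale differences. They are bounded in modulus by $a_k^2(1+\xi_k)$. For $W_k=f(x^k)+a_k$ we obtain

$$W_{k+1}\le W_k-a_k^3+D_k, \tag{8}$$

with equality whenever $a_{k+1}<1/2$.

Thus $W_k$ is a supermartingale bounded from below, and $\mathbf E\sum a_k^3<\infty$. Almost surely $a_k\to0$ and $f(x^k)$ converges, so $\{x^k\}$ is bounded. Since $\mathbf E\sum a_k^4<\infty$, we also have, almost surely, that $\lambda_k\to0$ and $\sum D_k'$ converges.

If $\sum a_k^2=\infty$, then $\sum\lambda_k=\infty$, and Lemma 1 finishes the proof.

It remains to consider the event $\sum a_k^2<\infty$. Put $T_k=\sum_{i\ge k}a_i^2$. By (7),

$$a_k\le\sum_{i\ge k}|a_{i+1}-a_i|\le\tfrac32T_k .$$

The conditional variances of $D_i/a_i$ are at most $Ca_i^2$. Hence $\sum D_i/a_i$ converges almost surely on this event, and its tails $R_k=\sum_{i\ge k}D_i/a_i$ tend to zero. Summation by parts yields

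$$\sum_{i\ge k}D_i=a_kR_k+\sum_{i>k}(a_i-a_{i-1})R_i=o(T_k).$$

The same argument for $D_i'$ gives

$$\sum_{i\ge k}\lambda_i=(1+o(1))\,T_k. \tag{9}$$

In particular, $x^k$ converges to some $\bar x$, and $\|x^k-\bar x\|=O(T_k)$.

For large $k$ relation (8) is an equality. Summing it, we find

$$f(x^k)-f(\bar x)=-a_k+\sum_{i\ge k}a_i^3-\sum_{i\ge k}D_i\le o(T_k).$$

By (2) there is then a sequence $\eta_k\downarrow0$ with $g^k(x^k-\bar x)\le\eta_kT_k$. Therefore

$$\|x^k-\bar x\|^2\le2\sum_{i\ge k}\lambda_i\,g^i(x^i-\bar x)\le2\eta_kT_k\sum_{i\ge k}\lambda_i=o(T_k^2). \tag{10}$$

If $\bar x$ were nonstationary, there would be a unit vector $v$ and $\mu>0$ with $g^iv\ge\mu$ for large $i$. Then (9) would give $\|x^k-\bar x\|\ge(\mu-o(1))T_k$, contrary to (10). ■

### 3.2 Deterministic variants

Two observations show that the regularity in Theorems 1 and 2 cannot be raised.

First, put $\xi_k=1$ in (6) and replace $g^kg^{k+1}$ by $(f(x^k)-f(x^{k+1}))/a_k^2\in[-1,1]$. The proof of Theorem 3 applies with $D_k=D_k'=0$, so this value rule succeeds on all semismooth functions in $\mathcal L(E)$. The exceptional point in Theorem 2 is therefore necessary.

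Second, no modulus of continuity of $\nabla f$ can be prescribed in Theorem 1. Let $\zeta$ be continuous and strictly increasing with $\zeta(0)=0$. Let $f\in\mathcal L(E)$ satisfy $\|\nabla f(x)-\nabla f(x')\|\le L\zeta(\|x-x'\|)$ with an unknown $L$. Define the step lengths $\ell_k=\lambda_k\|g^k\|$ by

$$m_k=1+\sum_{i<k}\ell_i,\qquad \ell_k=\max\{\ell\le1/m_k:\ \zeta(\ell)\le\|g^k\|/m_k\}.$$

If $m_k$ is bounded, then $x^k$ converges and $\ell_k\to0$, which forces $g^k\to0$. Otherwise $\ell_k\to0$, $\sum\lambda_k=\infty$, and

$$f(x^{k+1})\le f(x^k)-\ell_k\|g^k\|(1-L/m_k).$$

The values eventually decrease, so the iterates are bounded and Lemma 1 applies. In both cases this gradient rule succeeds.

## Conclusions

For coercive 1-Lipschitz functions, whether step-size control can replace **B4** depends on what the rule may use. In three variables, no deterministic rule based on gradients can replace it on $C^1$ functions, and this includes ESC. Function values do not suffice on path-differentiable functions. Random step lengths suffice on all semismooth functions, in any dimension and without function values.

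We have not settled the deterministic problem in the plane, the case of line searches which request gradients at trial points, or the existence of a random rule for all path-differentiable functions.
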